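\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\title{Sharp Domination Thresholds for Signed $p$-adic\\Residual Encodings at Every Prime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\maketitle

\begin{abstract}
We determine when a signed, weighted affine $p$-adic residual objective is bounded below on $\Q_p^n$, and where its minimisers lie. If the positive rows have full rank, boundedness is equivalent to finitely many explicit inequalities, and the minimum is then attained where $n$ independent positive rows vanish. For unary wells combined with negative rewards, this replaces Baker's sufficient domination condition by a necessary and sufficient one, dividing his pinning threshold by at least the size of the domain. For interactions of both signs we find the exact worst-case threshold, for every prime and every finite domain. The prime need not separate the alphabet: all-different systems and CNF formulae compile at any fixed prime with two rows per disequality or clause, and one row does not suffice in general. For Sudoku the threshold on blank cells falls from $20$ to exactly $20/9$.
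\end{abstract}

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{@{}p{0.17\linewidth}p{0.61\linewidth}p{0.15\linewidth}@{}}
\toprule
Term & Standard meaning & Location\\
\midrule
row & Signed, weighted norm of an affine form & Definition~\ref{def:objective}\\
margin & Growth rate at infinity along a direction & Definition~\ref{def:objective}\\
charge & Finitely supported signed measure on $\Q_p$ & Section~\ref{sec:prelim}\\
level well & Equilibrium potential of a finite set & Lemma~\ref{lem:well}\\
positive flat & Intersection of zero sets of positive rows & Definition~\ref{def:flats}\\
load & Weight of one sign on a coordinate, scaled by coefficient norms & Equation~\eqref{eq:loads}\\
\bottomrule
\end{tabular}
\caption{Vocabulary. The words \emph{row}, \emph{well}, \emph{pin} and \emph{compile} follow \cite{signed}.}
\label{tab:terms}
\end{table}

\section{Introduction}

A signed $p$-adic regression problem scores a coefficient vector $x$ by a sum $\sum_\ell\sigma_\ell\gamma_\ell|u_\ell^\top x-b_\ell|_p$ with integer data, weights $\gamma_\ell>0$ and signs $\sigma_\ell=\pm1$. Positive rows act as penalties and negative rows as rewards.

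When all rows are positive, an optimal model for non-degenerate data interpolates at least as many observations as it has coefficients \cite{bmp}. Finding one is NP-hard at $p=2$ \cite{nphard} and at every other prime \cite{mihara}. Baker \cite{signed} introduced the signed problem and used it to encode constraints on a finite domain $D=\prod_iD_i$. His main result \cite[Theorem~1]{signed} adds a well $\lambda_i\sum_{a\in D_i}|x_i-a|_p$ for each coordinate to a family of interaction rows, under three hypotheses.
\begin{enumerate}
\item[(H1)] The elements of each $D_i$ are distinct modulo $p$.
\item[(H2)] $\lambda_i>\bar P_i+\bar N_i$, where $\bar P_i$ and $\bar N_i$ are the total weights of the positive and the negative interaction rows that involve $x_i$.
\item[(H3)] At every point of $D$, every interaction residual is zero or a $p$-adic unit.
\end{enumerate}
The first two force all global minimisers into $D$. The third makes the loss there a constant plus a signed count of nonzero residuals. Hypothesis (H1) limits each domain to $p$ values, and (H2) is only a sufficient condition.

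The proofs in \cite{bmp} and \cite{signed} both move along a line to the \emph{nearest} candidate point. With negative rows present, the nearest candidate may be worse than the starting point. We replace that step by a minimum principle (Lemma~\ref{lem:min}) that finds a better candidate, possibly a distant one. It gives the following results.
\begin{itemize}
\item A necessary and sufficient domination theorem for arbitrary signed objectives on $\Q_p^n$, with a description of the set of minimisers (Theorem~\ref{thm:main}). When all interactions are negative, as in the all-different and CNF encodings of \cite{signed}, it gives the exact threshold for every individual instance (Corollary~\ref{cor:rewards}).
\item The exact worst-case threshold for interactions of both signs, assuming neither (H1) nor (H3) (Theorem~\ref{thm:mixed}).
\item Under (H1) and (H3), the replacement of (H2) by $\lambda_i>\bar P_i+\bar N_i/|D_i|$, which is best possible whenever $|D_i|<p$ (Theorem~\ref{thm:unit}).
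\item A compiler for arbitrary finite domains at any fixed prime, including $p=2$, with one coefficient per variable and two rows per constraint (Theorem~\ref{thm:compiler}). We also determine exactly when one row represents a disequality or a clause (Proposition~\ref{prop:onerow}).
\item Membership in NP, and hence NP-completeness, of the signed threshold problem at every prime, and coNP-completeness of boundedness (Corollary~\ref{cor:complexity}).
\end{itemize}

Table~\ref{tab:terms} lists the vocabulary. Section~\ref{sec:prelim} proves two one-variable lemmas, Section~\ref{sec:examples} works through two small examples, and Section~\ref{sec:template} contains the general theorems. Sections~\ref{sec:unsat} and~\ref{sec:sudoku} treat unsatisfiable colouring instances and Sudoku. Section~\ref{sec:parsimony} counts rows, and Section~\ref{sec:related} compares earlier work. The appendix supplies short certificates over $\Z_p^n$.

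\section{Preliminaries}
\label{sec:prelim}

Throughout, $p$ is a prime and $|p|_p=p^{-1}$. We use the strong triangle inequality $|s+t|_p\le\max(|s|_p,|t|_p)$, which is an equality when the two norms differ. For $k\in\Z$, the ball $B_k(t)=t+p^k\Z_p$ is the disjoint union of $p$ balls of level $k+1$, called its \emph{children}. Put $c_k=(p-1)p^{-k}$. Summing a geometric series gives
\begin{equation}\label{eq:layers}
|t|_p=\sum_{k\in\Z}c_k\one_{t\notin p^k\Z_p},\qquad \sum_{k\ge1}c_k=1.
\end{equation}

\begin{definition}[Signed objective and margin]\label{def:objective}
A \emph{signed objective} is a finite sum
\[
L(x)=\sum_\ell\sigma_\ell\gamma_\ell|r_\ell(x)|_p,\qquad r_\ell(x)=u_\ell^\top x-b_\ell,
\]
with feature vectors $u_\ell\in\Z^n$, targets $b_\ell\in\Z$, weights $\gamma_\ell>0$ and signs $\sigma_\ell=\pm1$. Its \emph{margin} in the direction $v\in\Q_p^n$ is
\[
\kappa(v)=\sum_\ell\sigma_\ell\gamma_\ell|u_\ell^\top v|_p.
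\]
\end{definition}

A \emph{charge} is a finitely supported function $m:\Q_p\to\R$. We write $m(B)=\sum_{a\in B}m(a)$, call $m(\Q_p)$ the \emph{total} of $m$, and put
\[
U_m(t)=\sum_a m(a)|t-a|_p.
\]
By \eqref{eq:layers},
\begin{equation}\label{eq:difference}
U_m(t)-U_m(a)=\sum_{k\in\Z}c_k\bigl(m(B_k(a))-m(B_k(t))\bigr).
\end{equation}

Charges describe signed objectives along lines. On the line $x+sv$, a row with $u_\ell^\top v=0$ is constant. Any other row equals $\sigma_\ell\gamma_\ell|u_\ell^\top v|_p\,|s-s_\ell|_p$, where $s_\ell$ is the parameter at which it vanishes. Adding the coefficients of rows with the same $s_\ell$ gives a charge $m$ and a constant $C$ with
\begin{equation}\label{eq:line}
L(x+sv)=C+U_m(s),\qquad m(\Q_p)=\kappa(v).
\end{equation}
If $m(s)>0$, then some positive row with $u_\ell^\top v\ne0$ vanishes at $x+sv$.

\begin{lemma}[Minimum principle]\label{lem:min}
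Let $m$ be a nonzero charge with nonnegative total, and let $t\in\Q_p$ satisfy $m(t)\le0$. Then there is a point $a$ with $m(a)>0$ and $U_m(a)<U_m(t)$.
\end{lemma}

\begin{proof}
Call a ball $B$ \emph{good} if it meets the support of $m$ and $m(B)\ge0$. A good ball has a good child, because at least one child meets the support and the masses of those that do add up to $m(B)$.

All sufficiently large balls around $t$ are good. No sufficiently small one is good, since it contains no support point except possibly $t$, and $m(t)\le0$. Let $j$ be the largest integer for which $B_j(t)$ is good. Then $m(B_k(t))\le0$ for all $k>j$.

Starting from $B_j(t)$, pass repeatedly to a good child. These nested balls all meet the finite support, so they share a support point $a$. Thus $m(B_k(a))\ge0$ for all $k\ge j$. For large $k$ this mass is $m(a)\ne0$, so $m(a)>0$. In \eqref{eq:difference}, the terms with $k\le j$ vanish, those with $k>j$ are nonnegative, and those with $k$ large are positive.
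\end{proof}

A well with equal weights need not be constant on its domain when (H1) fails. The next lemma supplies the right weights. Their existence and positivity are known (see Section~\ref{sec:related}), and Lemma~\ref{lem:min} gives a short proof.

\begin{lemma}[Level wells]\label{lem:well}
Let $A\subset\Z$ be finite and nonempty. There is a unique $\omega:A\to[1,\infty)$ with minimum $1$ such that $W=U_\omega$ takes a constant value $W_0$ on $A$. It is rational and computable in polynomial time, and
\begin{equation}\label{eq:well}
W(t)\ge W_0+\dist(t,A)\qquad(t\in\Q_p),
\end{equation}
where $\dist(t,A)=\min_{a\in A}|t-a|_p$. If the elements of $A$ are distinct modulo $p$, then $\omega\equiv1$.
\end{lemma}

\begin{proof}
Consider the linear map $(m,C)\mapsto(U_m|_A-C,\ m(A))$ from $\R^A\times\R$ to itself. A nonzero $m$ of total zero is negative somewhere on $A$, so by Lemma~\ref{lem:min} the function $U_m$ is not constant on $A$. The map is therefore injective, hence bijective. So exactly one charge $\mu$ on $A$ has total $1$ and $U_\mu$ constant on $A$, and it is found by solving a rational linear system. If $\mu(t)\le0$ for some $t\in A$, then Lemma~\ref{lem:min} contradicts constancy. Hence $\mu>0$, and $\omega=\mu/\min\mu$.

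For \eqref{eq:well}, let $a\in A$ be nearest to $t$. For every $a'\in A$,
\[
|a-a'|_p\le\max(|a-t|_p,|t-a'|_p)=|t-a'|_p.
\]
Thus $W(t)-W(a)\ge\omega(a)|t-a|_p\ge|t-a|_p$. Finally, if all distances in $A$ equal $1$, then equal weights give a constant on $A$.
\end{proof}

We call $W$ the \emph{level well} of $A$, and $\theta=\sum_{a\in A}\omega(a)$ the \emph{effective size} of $A$. Under (H1) the level well is the well used in \cite{signed}, and $\theta=|A|$.

\section{Worked examples}
\label{sec:examples}

\subsection{The nearest allowed value can be the wrong one}

Take $p=5$, one variable with domain $\{0,1\}$, and a reward of weight $3$ for avoiding $0$:
\[
L(t)=\lambda\bigl(|t|_5+|t-1|_5\bigr)-3|t|_5.
\]
Hypothesis (H2) asks for $\lambda>3$. At $\lambda=2$ we have $L(5)=9/5$ and $L(0)=2$, so moving $5$ to its nearest allowed value raises the loss. Even so, the unique minimiser is the allowed value $1$, with $L(1)=-1$.

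For $|t|_5>1$ the loss is $(2\lambda-3)|t|_5$, so $L$ is unbounded below when $\lambda<3/2$. Corollary~\ref{cor:rewards} shows that for negative interactions this test at infinity decides whether the minimum is attained on the domain.

\subsection{Three colours at the prime 2}

Take $p=2$ and the domain $\{0,1,2\}$. The well with equal weights takes the values $3/2$, $2$ and $3/2$, so it is biased against the colour $1$. The level well
\[
W(t)=|t|_2+\tfrac32|t-1|_2+|t-2|_2
\]
equals $2$ on all three colours.

The norm of a difference $d=x_i-x_j$ also fails to be an indicator. A second row repairs it:
\[
\begin{array}{c|ccc}
d&0&\pm1&\pm2\\\hline
|d|_2&0&1&1/2\\
|d-4|_2&1/4&1&1/2\\
4\bigl(|d-4|_2-|d|_2\bigr)&1&0&0
\end{array}
\]
The two rows cancel on every satisfied edge and charge $1$ for a conflict.

\section{A general domination template}
\label{sec:template}

\begin{definition}[Flats, vertices and edge directions]\label{def:flats}
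A \emph{positive flat} of $L$ is a nonempty subset of $\Q_p^n$ defined by the vanishing of some set of positive rows, possibly the empty set. A \emph{vertex} is a positive flat consisting of one point. An \emph{edge direction} is a nonzero $v\in\Q^n$ orthogonal to $n-1$ linearly independent positive feature vectors.
\end{definition}

There are finitely many vertices, and finitely many edge directions up to scaling. Scaling $v$ does not change the sign of $\kappa(v)$.

\begin{theorem}[Domination theorem]\label{thm:main}
Let $L$ be a signed objective whose positive feature vectors span $\Q^n$. The following are equivalent.
\begin{enumerate}
\item[(a)] $L$ is bounded below on $\Q_p^n$.
\item[(b)] $\kappa(v)\ge0$ for every edge direction $v$.
\item[(c)] $L$ attains a global minimum over $\Q_p^n$ at a vertex.
\end{enumerate}
When they hold, the set of global minimisers is a union of positive flats. If all the inequalities in (b) are strict, every global minimiser is a vertex.
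\end{theorem}

\begin{proof}
By \eqref{eq:line}, $L(x+sv)=C+\kappa(v)|s|_p$ once $|s|_p$ is large. So (a) implies that $\kappa(v)\ge0$ for every $v\in\Q_p^n$, and in particular it implies (b). Clearly (c) implies (a).

Assume (b). Let $\rho(x)$ be the rank of the feature vectors of the positive rows that vanish at $x$, so that $x$ is a vertex exactly when $\rho(x)=n$. Suppose $\rho=\rho(x)<n$. Choose $\rho$ independent vectors $u_1,\dots,u_\rho$ from those rows, and extend them by further positive feature vectors to a basis $u_1,\dots,u_n$. Define $v$ by $u_j^\top v=0$ for $j<n$ and $u_n^\top v=1$.

Then $v$ is an edge direction, and every positive row that vanishes at $x$ vanishes on the whole line $x+sv$. Hence the charge $m$ in \eqref{eq:line} has $m(0)\le0$ and nonnegative total. There are two cases.
\begin{itemize}
\item If $m\ne0$, Lemma~\ref{lem:min} gives $s$ with $m(s)>0$ and $L(x+sv)<L(x)$.
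\item If $m=0$, then $L$ is constant on the line. Let $s$ be the parameter at which the row with feature vector $u_n$ vanishes.
\end{itemize}
In both cases a positive row with $u_\ell^\top v\ne0$ vanishes at $x+sv$, so $\rho(x+sv)>\rho(x)$. After at most $n$ steps we reach a vertex whose loss is at most $L(x)$. There are finitely many vertices, so (c) follows.

If the inequalities in (b) are strict, the case $m=0$ cannot occur. Every point other than a vertex can then be strictly improved.

Finally, let $x$ be a global minimiser, and let $y$ lie in the flat defined by all positive rows that vanish at $x$. Apply \eqref{eq:line} with $v=y-x$. Again $m(0)\le0$, and the total is nonnegative by the first paragraph. Lemma~\ref{lem:min} and the minimality of $x$ force $m=0$. Hence $L(y)=L(x)$, and the whole flat consists of minimisers.
\end{proof}

\paragraph{The spanning assumption.}
Suppose the positive feature vectors span a proper subspace $V$. If some negative feature vector lies outside $V$, then $\kappa(v)<0$ for some $v\in V^\perp$, and $L$ is unbounded below. Otherwise $L$ is invariant under translation by $V^\perp$. It may then be restricted to a coordinate subspace complementary to $V^\perp$, where the theorem applies.

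\subsection{Exact pinning thresholds}

Let $D_1,\dots,D_n\subset\Z$ be arbitrary finite nonempty sets, and put $D=\prod_iD_i$. For a finite family $\mathcal T$ of interaction rows, define the positive and negative \emph{loads}
\begin{equation}\label{eq:loads}
P_i=\sum_{\ell\in\mathcal T:\ \sigma_\ell=+1}\gamma_\ell|(u_\ell)_i|_p,\qquad
N_i=\sum_{\ell\in\mathcal T:\ \sigma_\ell=-1}\gamma_\ell|(u_\ell)_i|_p.
\end{equation}
They satisfy $P_i\le\bar P_i$ and $N_i\le\bar N_i$, with equality when the nonzero coefficients are units.

\begin{corollary}[Negative interactions]\label{cor:rewards}
For any weights $\lambda_{ia}>0$, the objective
\[
L(x)=\sum_{i=1}^n\sum_{a\in D_i}\lambda_{ia}|x_i-a|_p-\sum_{\ell\in\mathcal T}\gamma_\ell|r_\ell(x)|_p
\]
attains a global minimum over $\Q_p^n$ on $D$ if and only if
\[
\sum_{a\in D_i}\lambda_{ia}\ge N_i\qquad\text{for every }i.
\]
If one of these inequalities fails, $L$ is unbounded below. If all are strict, every global minimiser lies in $D$.
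\end{corollary}

\begin{proof}
The vertices are the points of $D$. The edge directions are the multiples of the standard basis vectors $e_i$, and $\kappa(e_i)=\sum_a\lambda_{ia}-N_i$. Apply Theorem~\ref{thm:main}.
\end{proof}

With equal weights $\lambda_{ia}=\lambda_i$, the threshold is $N_i/|D_i|$, where (H2) has $\bar N_i$.

Positive interaction rows can create vertices outside $D$, which the wells must also rule out. Let $W_i$ and $\theta_i$ be the level well and effective size of $D_i$. For pinning weights $\lambda_i>0$, put
\begin{equation}\label{eq:template}
L(x)=\sum_{i=1}^n\lambda_iW_i(x_i)+\sum_{\ell\in\mathcal T}\sigma_\ell\gamma_\ell|r_\ell(x)|_p.
\end{equation}
The first sum is constant on $D$. Under (H1), this is exactly the objective of \cite[Theorem~1]{signed}.

\begin{theorem}[Sharp template for interactions of both signs]\label{thm:mixed}
Define
\[
\lambda_i^*=\min\Bigl\{P_i+N_i,\ \ 2P_i+\frac{N_i-P_i}{\theta_i}\Bigr\}.
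\]
\begin{enumerate}
\item[(i)] If $\lambda_i\ge\lambda_i^*$ for all $i$, then for every $x\in\Q_p^n$ there is $z\in D$ with
\[
L(z)\le L(x)-\sum_{i=1}^n(\lambda_i-\lambda_i^*)\dist(x_i,D_i).
\]
In particular \eqref{eq:template} attains its global minimum on $D$. If $\lambda_i>\lambda_i^*$ for all $i$, it has no global minimiser outside $D$.
\item[(ii)] Fix any prime, any domains, any numbers $P_i,N_i\ge0$, and any pinning weights with $\lambda_j<\lambda_j^*$ for some $j$. Then there is a family $\mathcal T$ with these loads for which some point of $\Z^n$ has smaller loss than every point of $D$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix all coordinates except the $i$-th, and drop the index $i$ from $\lambda,W,\omega,\theta,P,N$. As in \eqref{eq:line}, the loss as a function of that coordinate is
\[
f(s)=C+\lambda W(s)+U_\pi(s)-U_\eta(s),
\]
where $\pi$ and $\eta$ are nonnegative charges with totals $P$ and $N$. Put $t=x_i$ and $\varepsilon=\dist(t,D_i)$. It suffices to find $a'\in D_i$ with
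\begin{equation}\label{eq:step}
f(a')\le f(t)-(\lambda-\lambda^*)\varepsilon,
\end{equation}
since we can then treat the coordinates in turn. We may assume that $t\notin D_i$. Let $a\in D_i$ be nearest to $t$.

If $N\le P$, then $\lambda^*=P+N$. Moving from $t$ to $a$ lowers $\lambda W$ by at least $\lambda\varepsilon$, by \eqref{eq:well}. It changes $U_\pi-U_\eta$ by at most $(P+N)\varepsilon$, by the triangle inequality. So $a'=a$ satisfies \eqref{eq:step}.

If $N>P$, put $\beta=(N-P)/\theta$, so that $\lambda^*=2P+\beta$. The charge
\[
m=\beta\omega+P\one_{\{a\}}-\eta
\]
has total zero and can be positive only on $D_i$. By Lemma~\ref{lem:min} there is $a'\in D_i$ with $U_m(a')\le U_m(t)$; if $m=0$, any $a'\in D_i$ will do. Now
\[
f=C+U_m+(\lambda-\beta)W+g,\qquad\text{where } g(s)=U_\pi(s)-P|s-a|_p.
\]
Two uses of the triangle inequality give
\[
g(a')-g(t)\le P|a'-t|_p-P|a'-a|_p+P\varepsilon\le2P\varepsilon.
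\]
Since $\lambda\ge\beta$, inequality \eqref{eq:well} yields $f(a')-f(t)\le-(\lambda-\beta)\varepsilon+2P\varepsilon$, which is \eqref{eq:step}.

(ii) We use only rows in a single variable, so the objective splits over the coordinates and it is enough to treat coordinate $j$. Drop the index as before. For $0<\delta<1$, put
\[
N_0=(1-\delta)\min(P,N),\qquad\lambda'=\lambda-\frac{N-N_0}{\theta}.
\]
As $\delta\to0$, the quantity $P+N_0+(N-N_0)/\theta$ tends to $\lambda^*$. We may therefore fix $\delta$ with $\lambda'<P+N_0$.

Choose $a\in D_j$ with $\omega(a)=1$. Choose $k\ge0$ so large that $\varepsilon=p^{-k}\le\delta|a'-a|_p$ for all $a'\in D_j\setminus\{a\}$, and put $t=a+p^k$. Then $|a'-t|_p=|a'-a|_p$ for those $a'$, so $W(t)=W_0+\varepsilon$. Take the interaction rows
\[
P|s-t|_p-N_0|s-a|_p-\frac{N-N_0}{\theta}\,W(s),
\]
omitting any of weight zero. Their loads are $P$ and $N$. After subtracting the constant $\lambda'W_0$, the loss is
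\[
(\lambda'-N_0)\varepsilon\ \text{ at }t,\qquad
P\varepsilon\ \text{ at }a,\qquad
(P-N_0)|a'-a|_p\ \text{ at }a'\in D_j\setminus\{a\}.
\]
The first value is less than $P\varepsilon$. The third is at least $\delta P|a'-a|_p\ge P\varepsilon$. So the integer $t$ has smaller loss than every point of $D_j$.
\end{proof}

Since $\lambda_i^*\le\bar P_i+\bar N_i$, part (i) contains the pinning statements of \cite[Theorem~1 and Corollary~2]{signed}. Because the witness in part (ii) is an integer point, $\lambda_i^*$ is the exact worst-case threshold on both $\Z_p^n$ and $\Q_p^n$.

The extremal datasets above may violate (H3). When (H1) and (H3) are both retained, the negative weight can always be divided by the size of the domain.

\begin{theorem}[Sharp template under (H1) and (H3)]\label{thm:unit}
Assume (H1) and (H3), and suppose that
\[
\lambda_i>\bar P_i+\frac{\bar N_i}{|D_i|}\qquad\text{for every }i.
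\]
Then \eqref{eq:template} attains its global minimum over $\Q_p^n$ on $D$ and nowhere else. Over $\Z_p^n$, if the negative rows have integer weights, the same holds with $\lfloor\bar N_i/|D_i|\rfloor$ in place of $\bar N_i/|D_i|$. For real weights the displayed threshold cannot be lowered when $|D_i|<p$.
\end{theorem}

\begin{proof}
Let $L_k$ be obtained from $L$ by replacing every norm $|r|_p$, including those in the wells, by $\one_{r\notin p^k\Z_p}$. By \eqref{eq:layers}, $L=\sum_kc_kL_k$. Put $L^*=\min_DL$. We claim that $L_k\ge0$ for $k\le0$, and that $L_k(x)\ge L^*$ for $k\ge1$, with strict inequality unless $x\in D+p^k\Z_p^n$. This proves the first assertion, because $\sum_{k\ge1}c_k=1$ and a point outside $D$ lies outside $D+p^k\Z_p^n$ for large $k$.

Let $k\le0$, so that $\Z\subset p^k\Z_p$, and put $I=\{i:x_i\notin p^k\Z_p\}$. A negative row contributes to $L_k(x)$ only if it involves a coordinate in $I$. Hence
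\[
L_k(x)\ge\sum_{i\in I}\bigl(\lambda_i|D_i|-\bar N_i\bigr)\ge0.
\]

Let $k\ge1$. Form $L_k'$ from $L_k$ by replacing with the constant $-\gamma_\ell$ each negative row that vanishes nowhere on $D$. Then $L_k'\le L_k$, and $L_k'$ is invariant under translation by $p^k\Z_p^n$. By (H1) and (H3), $L_k'=L$ on $D$.

Consider a remaining negative row that involves $x_i$. Whatever the other coordinates are, at most one value $x_i\in D_i$ puts its residual in $p^k\Z_p$. This is trivial if $|D_i|=1$. Otherwise, take $z\in D$ at which the row vanishes, and change $z_i$ to another $a\in D_i$. The new residual $(u_\ell)_i(a-z_i)$ is nonzero, so it is a unit by (H3). Thus $(u_\ell)_i$ is a unit, and the statement follows from (H1).

Now suppose $x_i\notin D_i+p^k\Z_p$. By averaging, there is $a\in D_i$ such that setting $x_i=a$ loses negative rows of total weight at most $\bar N_i/|D_i|$. The same change adds at most $\bar P_i$ from the positive interactions, and it lowers the well by $\lambda_i$. So $L_k'$ strictly decreases. Repeating the step leads into $D+p^k\Z_p^n$, where $L_k'\ge L^*$. This proves the claim.

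On $\Z_p^n$ the functions $L_k$ with $k\le0$ vanish. If the negative weights are integers, so is the weight lost in the averaging step. This gives the second assertion.

For the last assertion, take one coordinate and an integer $t$ congruent to no element of $D_i$. The interactions
\[
\bar P_i|s-t|_p-\frac{\bar N_i}{|D_i|}\sum_{a\in D_i}|s-a|_p
\]
satisfy (H3), and $L(t)-L(a)=\lambda_i-\bar P_i-\bar N_i/|D_i|$ for every $a\in D_i$.
\end{proof}

\subsection{Compilation at every prime}

It remains to recover an exact count of residuals on $D$ when (H3) fails.

\begin{theorem}[Two-row compiler]\label{thm:compiler}
Let $p$ be any prime, let the finite domains $D_i\subset\Z$ be arbitrary, and let
\[
F(x)=\sum_{\ell\in\mathcal T}\sigma_\ell\gamma_\ell\one_{r_\ell(x)\ne0}.
\]
Choose $k_\ell\ge0$ such that $p^{k_\ell}$ divides no nonzero value of $r_\ell$ on $D$, and choose $\lambda_i>2\sum_\ell\gamma_\ell p^{k_\ell}|(u_\ell)_i|_p$. Then
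\[
L(x)=\sum_{i=1}^n\lambda_iW_i(x_i)+\sum_{\ell\in\mathcal T}\sigma_\ell\gamma_\ell p^{k_\ell}\bigl(|r_\ell(x)|_p-|r_\ell(x)-p^{k_\ell}|_p\bigr)
\]
differs from $F$ by a constant on $D$. Its global minimisers over $\Q_p^n$ are exactly the minimisers of $F$ on $D$.
\end{theorem}

\begin{proof}
Let $r$ be a value of $r_\ell$ on $D$, and write $k=k_\ell$. If $r\ne0$, then $|r|_p>p^{-k}$, so $|r-p^k|_p=|r|_p$. If $r=0$, then $|r-p^k|_p=p^{-k}$. In both cases
\[
p^k\bigl(|r|_p-|r-p^k|_p\bigr)=\one_{r\ne0}-1.
\]
The wells are constant on $D$, so $L-F$ is constant there. Both loads on coordinate $i$ equal $\sum_\ell\gamma_\ell p^{k_\ell}|(u_\ell)_i|_p$, and Theorem~\ref{thm:mixed}(i) applies.
\end{proof}

\begin{corollary}[Finite-domain constraint systems]\label{cor:csp}
Fix a prime $p$. Consider $n$ variables with explicitly listed finite domains, subject to disequalities, clauses and forbidden tuples with positive rational costs. The system compiles in polynomial time to a signed objective in $n$ coefficients whose global minimisers are exactly the assignments of least cost. It uses $\sum_i|D_i|$ well rows and two rows for each disequality, clause or tuple.
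\end{corollary}

\begin{proof}
Relabel the values as $1,\dots,q$. A disequality is violated exactly when $x_i-x_j=0$. A tuple $(a_1,\dots,a_s)$ occurs on the variables $x_{i_1},\dots,x_{i_s}$ exactly when
\[
\sum_{j=1}^sq^{j-1}(x_{i_j}-a_j)=0,
\]
by uniqueness of base-$q$ expansions. A clause that is not a tautology forbids one tuple. The total cost is therefore a constant plus a function $F$ as in Theorem~\ref{thm:compiler}. Take $p^{k_\ell}$ to be the least power of $p$ exceeding the largest ordinary absolute value of $r_\ell$ on $D$. The extreme values of an affine form on $D$ are found coordinatewise, and Lemma~\ref{lem:well} computes the wells.
\end{proof}

\begin{corollary}[Complexity]\label{cor:complexity}
Fix a prime $p$, and consider signed objectives with rational weights.
\begin{enumerate}
\item[(i)] Given $L$ and $\tau\in\Q$, deciding whether $L(x)\le\tau$ for some $x$ is NP-complete, both over $\Q_p^n$ and over $\Z_p^n$.
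\item[(ii)] Deciding whether $L$ is bounded below on $\Q_p^n$ is coNP-complete.
\item[(iii)] For fixed $n$, one can in polynomial time find a global minimiser over $\Q_p^n$ or report that $L$ is unbounded below.
\end{enumerate}
\end{corollary}

\begin{proof}
Over $\Q_p^n$, linear algebra reduces to the spanning case, as described after Theorem~\ref{thm:main}. Vertices and suitably scaled edge directions have polynomial bit length, by Cramer's rule. An edge direction of negative margin certifies unboundedness. If there is none, the minimum is attained at a vertex. This gives membership in NP for (i) and in coNP for (ii), and enumerating the edge directions and vertices gives (iii). Certificates over $\Z_p^n$ come from Proposition~\ref{prop:integers}.

Hardness in (i) is due to Mihara \cite{mihara}, and it also follows from Corollary~\ref{cor:csp}. For hardness in (ii), compile a CNF formula so that on $D$ the loss is a known constant $C$ plus the number of violated clauses. With one new variable $y$, put
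\[
H(x,y)=\sum_\ell\sigma_\ell\gamma_\ell|u_\ell^\top x-b_\ell y|_p-(C+1)|y|_p,
\]
where the sum runs over all rows of $L$. Since $L$ is bounded below, $H(x,0)=\kappa(x)\ge0$. For $y\ne0$ we have $H(x,y)=|y|_p\bigl(L(x/y)-C-1\bigr)$. If the formula is unsatisfiable, then $H\ge0$. If $z$ satisfies it, then $H(yz,y)=-|y|_p$ is unbounded below.
\end{proof}

\subsection{Comparison with the Archimedean case}

A signed sum of real absolute residuals is concave on each cell cut out by its positive rows. The real counterpart of (a)$\Rightarrow$(c) in Theorem~\ref{thm:main} therefore follows from the classical theory of concave minimisation over polyhedra \cite[Section~32]{rockafellar}. Over $\Q_p$ a hyperplane has no sides, so there are no cells, and Lemma~\ref{lem:min} takes the place of concavity.

The description of the minimisers has no real counterpart. The real function $|t|+|t-1|$ is minimised on the whole interval $[0,1]$, which is not a union of flats. Its $p$-adic version is minimised only at $0$ and $1$.

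\section{Unsatisfiable instances}
\label{sec:unsat}

Consider the list-colouring objective of \cite{signed} on $\Z_p^n$, with lists $D_i\subseteq\{1,\dots,q\}$, a prime $p>q$, and one row $-|x_i-x_j|_p$ for each edge. If a proper colouring exists, any positive pinning weights work, because the proper colourings are exactly the points that minimise every well and every edge term at once. Over $\Z_p^n$ the threshold therefore matters only for unsatisfiable instances. By Theorem~\ref{thm:unit}, the global minimisers are the minimum-conflict assignments as soon as
\[
\lambda_i>\lfloor\deg(i)/|D_i|\rfloor.
\]
The weight used in \cite[Theorem~3]{signed} is $1+\max_i\deg(i)$.

Complete graphs show that the new bound is exact. Take $K_{d+1}$ with all lists $\{1,\dots,q\}$ and a common weight $\lambda$. In any assignment, some vertex shares its colour with at least $\lfloor d/q\rfloor$ others. Giving it the value $0$ costs $\lambda$ and gains at least $\lfloor d/q\rfloor$. So for $\lambda\le\lfloor d/q\rfloor$, some point outside $D$ is at least as good as the best point of $D$.

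The same move shows that Corollary~\ref{cor:rewards} has no efficiently checkable analogue over $\Z_p^n$ for $p\ge5$, unless $\mathrm P=\mathrm{NP}$. With lists $\{1,2,3\}$ and $\lambda=1/2$, any assignment with a conflict is improved by moving a conflicting vertex to $0$. The minimum over $\Z_p^n$ is therefore attained on $D$ if and only if the graph is $3$-colourable.

\section{Sudoku as a special case}
\label{sec:sudoku}

Let $\mathcal C$ be the set of clue cells, with digits $g_i$, and let $\mathcal E$ be the set of $810$ pairs of cells that share a row, column or box. For $p>9$, put
\[
L(x)=\alpha\sum_{i\notin\mathcal C}\sum_{a=1}^9|x_i-a|_p+\alpha'\sum_{i\in\mathcal C}|x_i-g_i|_p-\sum_{\{i,j\}\in\mathcal E}|x_i-x_j|_p.
\]
Correctness is proved in \cite{signed} for $\alpha=\alpha'>20$.

\begin{corollary}[Sudoku thresholds]
For any puzzle with at least one clue and one blank cell, $L$ is bounded below on $\Q_p^{81}$ if and only if $\alpha\ge20/9$ and $\alpha'\ge20$. If both inequalities are strict, the global minimisers are exactly the clue-respecting fillings with fewest conflicts. Over $\Z_p^{81}$, that conclusion already holds for $\alpha>2$ and $\alpha'>20$.
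\end{corollary}

\begin{proof}
Each cell has $20$ peers, so $N_i=\bar N_i=20$ and $\bar P_i=0$. Apply Corollary~\ref{cor:rewards} and Theorem~\ref{thm:unit}.
\end{proof}

Theorem~\ref{thm:compiler} removes the condition $p>9$ while keeping $81$ coefficients. At $p=2$, the level well gives the digits $1,\dots,9$ the weights
\[
\tfrac1{66}\,(66,\ 112,\ 110,\ 112,\ 99,\ 112,\ 110,\ 112,\ 66),
\]
and it equals $591/66$ at each digit. Each pair in $\mathcal E$ contributes
\[
16\bigl(|x_i-x_j-16|_2-|x_i-x_j|_2\bigr),
\]
which equals $\one_{x_i=x_j}$ on digits. Any pinning weights above $640$ suffice.

\section{Representational parsimony}
\label{sec:parsimony}

The second row in Theorem~\ref{thm:compiler} cannot be avoided by a better choice of labels. Say that \emph{one row represents} a constraint if the following holds for some labelling of each variable's values by elements of $\Q_p$. Some affine form in the variables of the constraint has a single norm $\alpha$ on all violating tuples, and a single norm $\beta\ne\alpha$ on all satisfying tuples.

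\begin{proposition}[Limits of one-row encodings]\label{prop:onerow}
One row represents a disequality on $q\ge2$ values if and only if $q\le p$. One row represents a clause on $s\ge1$ distinct variables if and only if $s<p$.
\end{proposition}

\begin{proof}
For sufficiency use the rows of \cite{signed}: the difference $x_i-x_j$ with labels $1,\dots,q$, and the number of true literals. For necessity, note that at most $p$ points can be pairwise at the same positive distance, since such points lie in distinct children of one ball.

For a disequality we may assume $q\ge3$. Write the residual at the pair of values $(a,b)$ as $X_a-Y_b$. The identity
\[
X_1-Y_1=(X_1-Y_2)-(X_3-Y_2)+(X_3-Y_1)
\]
gives $\alpha\le\beta$, hence $\alpha<\beta$. For $a\ne b$, the difference $X_a-X_b=(X_a-Y_b)-(X_b-Y_b)$ then has norm $\beta$. Thus $q\le p$.

For a clause we may assume $s\ge2$. When $J$ is the set of true literals, the residual has the form $r(J)=r(\emptyset)+\sum_{j\in J}d_j$. The identity $r(\emptyset)=r(\{1\})+r(\{2\})-r(\{1,2\})$ again gives $\alpha<\beta$. So $\sum_{j\in J}d_j$ has norm $\beta$ for every nonempty $J$. The $s+1$ partial sums $0,d_1,d_1+d_2,\dots$ are therefore pairwise at distance $\beta$, and $s+1\le p$.
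\end{proof}

The number of well rows is also optimal in the worst case, up to a constant factor. Suppose a signed objective on $\Q_p^n$ with $M$ positive rows has exactly $q^n$ global minimisers, as an encoding of $n$ unconstrained $q$-valued variables must. By Theorem~\ref{thm:main} and the paragraph after it, they are all vertices. Hence $q^n\le\binom Mn\le(eM/n)^n$, so $M\ge nq/e$. The level wells use $nq$ rows.

\section{Related work}
\label{sec:related}

The signed objective, the compiler template, and the colouring, clause and Sudoku encodings are Baker's \cite{signed}. The case $N\le P$ in the proof of Theorem~\ref{thm:mixed}(i) is his snapping argument. Pinning by unary wells goes back to \cite{nphard} and was extended to every prime by Mihara \cite[Theorem~3.2]{mihara}. Mihara's theorem allows non-affine terms, which ours do not. It requires them to be nonnegative, takes domains inside $\{0,\dots,p-1\}$, and imposes a concentration condition similar to (H3).

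The all-positive case of Theorem~\ref{thm:main} is essentially the hyperplane intersection theorem of Baker, McCallum and Pattinson \cite{bmp}. We take from them the plan of moving along lines until enough rows vanish. What is added here is that the plan survives negative rows exactly when the objective is bounded below.

Lemma~\ref{lem:min} is an elementary form of the minimum principle from potential theory on trees; see \cite{bakerrumely} for the Berkovich line. Salazar et al.\ \cite{salazar} use the same tree to run gradient descent on $p$-adic models. Every finite ultrametric space $(A,d)$ has positive weights $w$ with $\sum_bw(b)e^{-d(a,b)}=1$ for all $a$ \cite[Proposition~2.4.18]{leinster}. Applied to $d(a,b)=-\log(1-|a-b|_p/2)$, this gives the positive weights of Lemma~\ref{lem:well}.

The role of the total weight parallels the planar Weber problem with negative weights \cite{drezner}. The averaging step in Theorem~\ref{thm:unit} is the usual recolouring argument for defective colourings \cite{lovasz}, and the partial sums in Proposition~\ref{prop:onerow} come from the classical zero-sum argument. The complexity of $p$-adic linear systems with constraints on valuations, as opposed to sums of norms, is studied in \cite{ghw,bodirskyfehm}.

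\section{Conclusion}

Over $\Q_p^n$, negative rows affect whether a signed objective has a minimum and which candidate attains it, but the candidates come from the positive rows alone. This gives the exact pinning threshold for each instance with negative interactions, and the same minimum principle gives the exact worst-case threshold for interactions of both signs. Level wells and paired rows remove the dependence of the prime on the alphabet.

Two questions of sharpness remain open. We have not shown that Theorem~\ref{thm:unit} is sharp when $|D_i|=p$ and positive interactions are present. The pinning weights in Theorem~\ref{thm:compiler} come from a worst-case bound, and smaller ones may suffice for that particular family of rows.

\appendix

\section{Short certificates over the \texorpdfstring{$p$}{p}-adic integers}

Over $\Z_p^n$ a minimum exists even when there are no positive rows, so vertices alone cannot serve as certificates.

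\begin{proposition}\label{prop:integers}
Let $L$ be a signed objective with $h$ negative rows, and put $R=\{0,1,\dots,p^{h+1}-1\}$. Call an equation \emph{admissible} if it is $r_\ell(x)=0$ for a positive row $\ell$, or $x_i=a$ with $a\in R$. Then $L$ attains its minimum over $\Z_p^n$ at the solution of $n$ independent admissible equations. In particular, it has a rational minimiser of polynomial bit length.
\end{proposition}

\begin{proof}
First let $m$ be a charge supported in $\Z_p$ and negative at no more than $h$ points, and let $t\in\Z_p$. We claim that $U_m(a)\le U_m(t)$ for some $a$ with $m(a)>0$ or $a\in R$. We may assume $m(t)\le0$.

Suppose some ball $B$ around $t$ is good, in the sense of the proof of Lemma~\ref{lem:min}. Apply that lemma to the restriction of $m$ to $B$. The claim follows, because each point outside $B$ is equidistant from all points of $B$.

Otherwise $m(B_k(t))\le0$ for all $k$. One of the $h+1$ disjoint shells $B_j(t)\setminus B_{j+1}(t)$, for $0\le j\le h$, contains no point where $m$ is negative. This shell is a nonempty union of residue classes modulo $p^{j+1}$, so it contains some $a\in R$. For $k\le j$ we have $B_k(a)=B_k(t)$. For $k>j$ the ball $B_k(a)$ lies in the shell, so $m(B_k(a))\ge0$. The claim follows from \eqref{eq:difference}.

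Now let $x\in\Z_p^n$, and suppose the admissible equations that hold at $x$ have rank less than $n$. Choose a nonzero $v$ orthogonal to their normal vectors. Dividing by a coordinate of largest norm, we may assume that $v\in\Z_p^n$ and $v_i=1$ for some $i$. For $s\in\Z_p$, the point $y(s)=x+(s-x_i)v$ lies in $\Z_p^n$, satisfies those equations, and has $i$-th coordinate $s$.

By \eqref{eq:line}, $L(y(s))=C+U_m(s)$ for a charge $m$ that is negative at no more than $h$ points. Support points outside $\Z_p$ contribute a constant on $\Z_p$ and may be absorbed into $C$. The claim, with $t=x_i$, gives a point $y(a)$ of no greater loss. It satisfies an admissible equation whose normal vector is not orthogonal to $v$, so the rank has increased.

After at most $n$ steps the rank is $n$. Only finitely many points arise in this way, so one of them is a minimiser. Cramer's rule bounds its bit length.
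\end{proof}

\end{document}
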